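# Locally Generated Compressed Sensing Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Structured random matrices in compressed sensing (CS) are built by reusing a supply of independent random variables. Nearly optimal guarantees for them have relied on a special form, chiefly independent rows or linear dependence on the variables. This paper shows that limited reuse suffices when the entries are bounded and the rows are isotropic.

Let every entry of a real $k\times n$ matrix, $k\le n$, be an arbitrary function, bounded by $K$, of at most $w$ independent variables. Let each variable enter at most $\Delta$ entries of any one column, and let each row be isotropic. We prove that the normalized matrix has the restricted isometry property of order $m$, with a fixed isometry constant and with high probability, once $k\ge 2^w(2w)^C\Delta K^2m\ln^2(2m)\ln^2 n$. We also remove the exponential dependence on $w$: for every $\theta\in(0,1]$, it suffices that $k\ge(\Delta K^2m)^{1+\theta}(2w\ln 2n)^{C/\theta}$. Earlier arguments that apply to this class are at best quadratic in $m$. The factor $\Delta K^2m$ is necessary, and quadratically many rows can be needed if isotropy holds only on average over the rows.

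***Index Terms***— Compressed sensing, restricted isometry property, limited dependence, symmetrization, system identification

## 1. INTRODUCTION

### 1.1. Background

Consider the recovery of a sparse vector $x\in\mathbb R^n$ from $y=Ax$, where $A$ is a known $k\times n$ matrix. Let $\Sigma_m$ be the set of vectors in the Euclidean unit ball with at most $m$ nonzero entries. The matrix $A/\sqrt k$ has the *restricted isometry property* (RIP) of order $m$ with constant $\delta$ if

$$\big|\,k^{-1}\|Ax\|^2-\|x\|^2\big|\le\delta\qquad\text{for all }x\in\Sigma_m. \tag{1}$$

RIP of order $2m$ with $\delta<\sqrt2-1$ guarantees stable recovery of every $m$-sparse vector by $\ell_1$ minimization [2]. Matrices with independent and identically distributed (IID) subgaussian entries achieve it with $O(m\ln(en/m))$ rows [3].

Bajwa, Haupt, Raz, Wright and Nowak [1] showed that random Toeplitz matrices achieve it with $O(m^3\ln(n/m))$ rows. Their proof uses very little about Toeplitz matrices. Within $m$ given columns, each row shares variables with only $O(m^2)$ others, so an equitable coloring of the dependency graph divides the rows into independent families. They suggested that further CS matrices might be found by starting from the dependence pattern. Related arguments have covered block Toeplitz matrices [4] and, by treating two columns at a time, have given bounds quadratic in $m$ for Toeplitz matrices [5] and certain polynomial designs [6, 7].

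Bounds nearly linear in $m$ have needed more structure. Rudelson and Vershynin [8] treat independent rows, and their logarithmic factors have since been improved; see, e.g., [9, 10]. Krahmer, Mendelson and Rauhut [12], improving on [11], obtain $m\ln^2m\ln^2n$ for partial circulant matrices, using the fact that $Ax$ is linear in the random variables. An extension to conditionally independent variables [13] keeps this linearity. These results do not say whether the limited dependence identified in [1] is itself enough for a nearly linear bound.

### 1.2. Main Result

We show that it is enough for matrices generated from independent variables, provided the entries are bounded and the rows are isotropic. Let $(\xi_v)_{v\in V}$ be finitely many independent random variables, called *seeds*, with arbitrary distributions. We call a real $k\times n$ matrix $A$ **locally generated**, with parameters $w,\Delta,K\ge1$, if the following hold.

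- **(A1)** $A_{ij}$ is a function of the seeds in a fixed set $S_{ij}\subset V$ with $|S_{ij}|\le w$. For each $j$, every seed belongs to at most $\Delta$ of the sets $S_{1j},\dots,S_{kj}$.
- **(A2)** $|A_{ij}|\le K$.
- **(A3)** $\mathbb E(Ax)_i^2\le\|x\|^2$ for every row $i$ and every $x\in\mathbb R^n$.

Each column is thus a read-$\Delta$ family in the sense of [14]. The quantity to be bounded is

$$\mathcal E=\sup_{x\in\Sigma_m}\big|\,\|Ax\|^2-\mathbb E\|Ax\|^2\big|.$$

If the rows are *isotropic*, meaning that equality holds in (A3), then $\mathcal E\le\delta k$ is exactly (1).

Let $\nu$ be the largest number, over all $(i,j')$, of distinct sets among $S_{ij}\cap S_{ij'}$, $1\le j\le n$. Always $\nu\le2^w$. For $k\le n$, we prove that $\mathcal E\le\delta k$ with probability at least $1-\eta$ if

$$k\ \ge\ (2w)^C\,\nu\,\Delta K^2\delta^{-2}\,m\,\big(\ln^2(2m)\ln^2n+\ln(1/\eta)\big) \tag{2}$$

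(Theorem 1). We prove the same conclusion if, for some $\theta\in(0,1]$,

$$k\ \ge\ \big(\Delta K^2\delta^{-2}m\big)^{1+\theta}\,\big(2w\ln(2n/\eta)\big)^{C/\theta} \tag{3}$$

(Theorem 2). Here $C$ is an absolute constant.

These bounds have three notable features: (i) the pattern $(S_{ij})$ needs no shift invariance, and the entries need not be linear, polynomial or continuous in the seeds; (ii) for bounded $w,\Delta,K$, the whole class attains the rate proved in [12] for partial circulant matrices; and (iii) for fixed $\delta$ and $\eta$, (3) gives $k=m^{1+o(1)}$ whenever $w\Delta K\ln n=m^{o(1)}$. We do not improve the logarithmic factors known for Toeplitz matrices or for independent rows.

### 1.3. Organization

Section 2 proves the two theorems. Section 3 applies them to patterned matrices and to system identification. Section 4 examines the necessity of the hypotheses, and Section 5 concludes.

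## 2. PROOF OF MAIN RESULT

We symmetrize with respect to the seeds instead of separating the rows into independent families. This reduces the problem to bounding the correlation between the columns of $A$ and the derivative of $Ax$ with respect to the seeds. The two theorems come from two different bounds on that correlation.

Throughout, $n\ge2$, $k,m\le n$ and $\delta,\eta\in(0,1)$. The letter $C$ denotes absolute constants that may change from line to line. We discard unused seeds, so that $|V|\le knw$, and set

$$\ell=\ln(3n^2w),\qquad p=\ell+\ln(1/\eta),\qquad \Lambda=\ell\ln(2m)+\sqrt p .$$

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $Z$, let $|Z|_{\mathcal X}=\sup_{x\in\mathcal X}\|Zx\|$ and $|Z|_m=|Z|_{\Sigma_m}$. The vector $\varepsilon=(\varepsilon_v)$ consists of independent uniform signs, independent of the seeds.

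Let $E_S$ integrate out the seeds in $S$, and put $L_v=I-E_{\{v\}}$. A function of the seeds has the orthogonal Hoeffding decomposition $F=\sum_SF^S$, where $F^S=E_{V\setminus S}\prod_{v\in S}L_vF$. It has *degree* at most $D$ if $F^S=0$ whenever $|S|>D$. It is *homogeneous* of degree $a$ if only sets of size $a$ occur. Define

$$NF=\sum_vL_vF=\sum_S|S|F^S,\qquad \mathsf T_\rho F=\sum_S\rho^{|S|}F^S .$$

Finally, $\nabla Z$ is the matrix obtained by stacking the matrices $L_vZ$, $v\in V$.

### 2.1. Symmetrization and Chaining

**Lemma 1.** *Let $F$ and $F_v$, $v\in V$, be bounded functions of the seeds with values in a finite-dimensional seminormed space. Suppose $F$ has degree at most $D$, where $D\ge1$. Let $q\ge1$ and $M=\|\sum_v\varepsilon_vF_v\|_{L^q}$.*

*(a) $\|NF\|_{L^q}\le2D^2\|F\|_{L^q}$.*

*(b) If $F=\sum_vL_vF_v$, then $\|F\|_{L^q}\le8D^2M$.*

*(c) If $NF=\sum_vL_vF_v$, then $\|F-\mathbb EF\|_{L^q}\le4\ln(8D^2)M$.*

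*Proof.* Markov's polynomial inequality states that $\max_{[0,1]}|P'|\le2D^2\max_{[0,1]}|P|$ when $\deg P\le D$. By the Hahn–Banach theorem, it holds for polynomials with values in any seminormed space.

Let $\sigma\subset V$ contain each seed independently with probability $t$. Then $\mathsf T_{1-t}$ is the average of $E_\sigma$, so it is a contraction on $L^q$. Since $NF$ is the derivative of $\rho\mapsto\mathsf T_\rho F$ at $1$, part (a) follows.

The average of $(t-\mathbf 1_{v\in\sigma})E_{\sigma\cap\{v\}}$ is $t(1-t)L_v$. Factoring $E_\sigma$ over the seeds therefore gives

$$t\,\mathsf T_{1-t}\sum_vL_vF_v=\operatorname{avg}_\sigma\ E_\sigma\sum_v(t-\mathbf 1_{v\in\sigma})F_v .$$

The weights $t-\mathbf 1_{v\in\sigma}$ are independent, centered and bounded by one, so they are conditional expectations of independent uniform signs. Jensen's inequality yields

$$\Big\|t\,\mathsf T_{1-t}\sum_vL_vF_v\Big\|_{L^q}\le M,\qquad0\le t\le1. \tag{4}$$

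For (b), apply Markov's polynomial inequality to $t\mapsto t\,\mathsf T_{1-t}F$. It has degree at most $D+1$, and its derivative at $0$ is $F$.

For (c), let $P(\rho)=\mathsf T_\rho F-\mathbb EF$. By (4), $\rho(1-\rho)\|P'(\rho)\|_{L^q}\le M$. Also $\|P'(\rho)\|_{L^q}\le2D^2\|P(1)\|_{L^q}$. Integrate the first bound on $[a,1-a]$ and the second on the rest of $[0,1]$ to get

$$\|P(1)\|_{L^q}\le2M\ln(1/a)+4aD^2\|P(1)\|_{L^q}.$$

Now take $a=1/(8D^2)$. ∎

**Remark 1.** The ideas in Lemma 1 come from analysis on the discrete cube. Part (c) is a form of Pisier's inequality [15], which was studied for general families $(F_v)$ in [16]. Biased coins are used in this way in [17], and vector-valued Markov inequalities in [18].

**Lemma 2.** *Let $Z$ be a bounded random matrix of degree at most $D$, and let $\mathcal X$ be a bounded set. Then*

$$\big\||\nabla Z|_{\mathcal X}\big\|_{L^{2p}}\le4D\,\big\||Z|_{\mathcal X}\big\|_{L^{2p}},\qquad \mathbb E\|\nabla Zx\|^2\le D\,\mathbb E\|Zx\|^2 .$$

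*Proof.* The second bound follows from orthogonality. For scalar $y$, we have $2yL_vy-L_v(y^2)=(L_vy)^2+E_{\{v\}}(L_vy)^2$. Hence

$$\|\nabla Zx\|^2\le2\langle Zx,(NZ)x\rangle-x^\top N(Z^\top Z)x .$$

Apply Lemma 1(a) to $Z$ in $L^{2p}$ and to $Z^\top Z$ in $L^p$. This gives $\||\nabla Z|_{\mathcal X}\|_{L^{2p}}^2\le(4D^2+8D^2)\||Z|_{\mathcal X}\|_{L^{2p}}^2$. ∎

The next lemma concerns deterministic matrices. It will be applied conditionally on the seeds.

**Lemma 3.** *Let $x\mapsto G_x$ be a linear map from $\mathbb R^n$ to matrices with at most $e^{b\ell}$ rows and columns, where $b\ge1$. Suppose $\|G_{e_j}\|\le\kappa$ for all $j$. Put $\varrho(x)=\|G_x\|$ and $\gamma=\kappa\sqrt{bm}\,\Lambda$, and let $0\in\mathcal X\subset\Sigma_{2m}$.*

*(a) If vectors $g_x$ satisfy $g_0=0$ and $\|g_x-g_{x'}\|\le h\varrho(x-x')$ on $\mathcal X$, then*
$$\Big\|\sup_{\mathcal X}|\langle g_x,\varepsilon\rangle|\Big\|_{L^p}\le Ch\gamma .$$

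*(b) If matrices $M_x$ satisfy $M_0=0$ and $\|M_x-M_{x'}\|\le h\varrho(x-x')$ on $\mathcal X$, then*
$$\Big\|\sup_{\mathcal X}\|M_x\varepsilon\|\Big\|_{L^p}\le C\Big(\sup_{\mathcal X}\|M_x\|_F+h\gamma\Big).$$

*(c) Let $B$ have $n$ columns, and suppose $\sum_{j\in T}\|G_x^\top Be_j\|^2\le H^2$ whenever $x\in\Sigma_{2m}$ and $|T|\le m$. Then*
$$\Big\|\sup_{x,z\in\Sigma_m}\langle Bz,G_x\varepsilon\rangle\Big\|_{L^p}\le C(\gamma|B|_m+\Lambda H).$$

*Proof.* We use Maurey's empirical method, as in [8, 12]. Every $x\in\Sigma_{2m}$ is the mean of a random vector with values in $\{0,\pm\sqrt{2m}\,e_j\}$. Let $\hat x$ be the average of $s$ independent copies. A sum of $s$ contractions of size at most $e^{b\ell}$, multiplied by independent signs, has expected norm at most $C\sqrt{sb\ell}$ [20]. By symmetrization, $\mathbb E\varrho(x-\hat x)\le C\kappa\sqrt{mb\ell/s}$.

There are at most $(2n+1)^s$ values of $\hat x$. Together with the volume bound on each support, this shows that $\mathcal X$ has a $\kappa u$-net for $\varrho$, with centers in $\mathcal X$, whose log-cardinality is at most

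$$Cbm\ell^2/u^2\quad(u\ge1),\qquad Cm(\ell+\ln(1/u))\quad(u\le1). \tag{5}$$

The radius of $\mathcal X$ is at most $\kappa\sqrt{2m}$. Thus Dudley's entropy integral plus $\sqrt p$ times the radius is at most $C\gamma$. Part (a) is now Dudley's inequality in moment form [19].

Part (b) follows from [12, Theorem 3.5(a)]. That theorem bounds the left side by a constant times the sum of the Frobenius radius of $\{M_x\}$, its operator-norm $\gamma_2$ functional, and $\sqrt p$ times its operator-norm radius. The $\gamma_2$ functional is at most a constant times the entropy integral.

For (c), consider the random seminorm

$$\Psi(x)=\sup_{z\in\Sigma_m}\langle Bz,G_x\varepsilon\rangle=\max_{|T|\le m}\Big(\sum_{j\in T}\langle G_x^\top Be_j,\varepsilon\rangle^2\Big)^{1/2}.$$

For $x\in2\Sigma_{2m}$, it is at most $2H$ times the largest absolute value of $n$ normalized sums of signs. Hence $\mathbb E\Psi(x)\le CH\sqrt\ell$. As a function of $\varepsilon$, it is convex and $|B|_m\varrho(x)$-Lipschitz. By Talagrand's subgaussian concentration inequality for such functions [19], every finite $Y\subset2\Sigma_{2m}$ satisfies

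$$\Big\|\max_Y\Psi\Big\|_{L^p}\le CH\sqrt\ell+C|B|_m\max_Y\varrho\cdot\sqrt{\ln|Y|+p}. \tag{6}$$

Let $Y_{-1}$ be the union of Euclidean $\frac12$-nets of the unit balls of all $m$-dimensional coordinate subspaces. Then $\ln|Y_{-1}|\le Cm\ell$ and $\sup_{\Sigma_m}\Psi\le2\max_{Y_{-1}}\Psi$. For $0\le r\le r_0=\lceil\log_2\sqrt m\rceil$, let $Y_r$ be a $\kappa2^r$-net of $\Sigma_m$ obeying (5), with $Y_{r_0}=\{0\}$.

Link each point of $Y_{r-1}$ to a nearest point of $Y_r$. The resulting differences lie in $2\Sigma_{2m}$, have $\varrho\le\kappa2^r$, and number at most $\exp(Cbm\ell^24^{-r})$. Summing (6) over $0\le r\le r_0$ proves (c). ∎

We now return to $A$. Let $J_x$ be the $k\times|V|$ matrix whose $v$th column is $L_vAx$. Define

$$H=\sup_{x\in\Sigma_{2m}}\ \max_{|T|\le m}\Big(\sum_{j\in T}\|J_x^\top Ae_j\|^2\Big)^{1/2},\qquad R=\big\||A|_m\big\|_{L^{2p}},\qquad\beta=K\sqrt{\Delta m}\,\Lambda .$$

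**Lemma 4.** *For a locally generated matrix, $\|\mathcal E\|_{L^p}\le(2w)^C(\beta R+\Lambda\|H\|_{L^p})$.*

*Proof.* Apply Lemma 1(c) to $F=A^\top A$, which has degree at most $2w$, with the seminorm $\sup_{\Sigma_m}|x^\top Fx|$. Take $F_v=F-(E_{\{v\}}A)^\top(E_{\{v\}}A)$, so that $L_vF_v=L_vF$. Then

$$\sum_v\varepsilon_vx^\top F_vx=2\langle Ax,J_x\varepsilon\rangle-\sum_v\varepsilon_v\|J_xe_v\|^2 .$$

The matrix $J_{e_j}$ has entries bounded by $2K$, with at most $w$ nonzero entries per row and $\Delta$ per column. Thus Lemma 3 applies to $G_x=J_x$ with $b=1$ and $\kappa=2K\sqrt{w\Delta}$.

Conditionally on the seeds, Lemma 3(c) bounds the first term by $C(\gamma|A|_m+\Lambda H)$. Lemma 3(a), with $g_x=(\|J_xe_v\|^2)_v$ and $h=2|\nabla A|_m$, bounds the second by $C\gamma|\nabla A|_m$. Take $L^p$ norms over the seeds and use Lemma 2. ∎

Both theorems end in the same way. By (A3), $R^2\le k+\|\mathcal E\|_{L^p}$. Suppose that

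$$\|\mathcal E\|_{L^p}\le\beta'(R+2\sqrt k)\qquad\text{with}\qquad\beta'\le\delta\sqrt k/12 . \tag{7}$$

Then $R\le2\sqrt k$ and $\|\mathcal E\|_{L^p}\le\delta k/3$. Consequently $\Pr(\mathcal E>\delta k)\le3^{-p}\le\eta$.

To bound $H$, write

$$J_x^\top Ae_j=Z^{(j)}x,\qquad Z^{(j)}=\sum_iF_{ij},\qquad(F_{ij})_{vj'}=A_{ij}\,L_vA_{ij'} . \tag{8}$$

Each $F_{ij}$ is a $|V|\times n$ matrix of degree at most $2w$.

### 2.2. A Bound with Logarithmic Loss

**Theorem 1.** *Let $A$ be a locally generated $k\times n$ matrix, with $n\ge2$ and $k,m\le n$, and let $\delta,\eta\in(0,1)$. If (2) holds, then $\mathcal E\le\delta k$ with probability at least $1-\eta$.*

*Proof.* Consider all locally generated $k\times n$ matrices with the given $w,\Delta,K$ and with at most $\nu$ intersections per entry. Let $\bar R$ be the supremum of $R$ over this class. It is at most $K\sqrt{km}$. Split $Z^{(j)}=P_j+Q_j$, where

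$$P_j=\sum_i(I-E_{S_{ij}})F_{ij},\qquad Q_j=\sum_iE_{S_{ij}}F_{ij}.$$

*The matrices $Q_j$.* By duality, (A3) gives Bessel's inequality $\sum_j(\mathbb EA_{ij}f)^2\le\mathbb Ef^2$. Fix $i,j',v$ and let $f=L_vA_{ij'}$. If $S_{ij}\cap S_{ij'}=B$ and $\xi'$ is an independent copy of the seeds, then

$$E_{S_{ij}}[A_{ij}f](\xi)=\mathbb E_{\xi'}\big[A_{ij}(\xi')\,f(\xi'_B,\xi_{S_{ij'}\setminus B})\big].$$

For fixed $\xi$, the second factor depends on $j$ only through $B$. Applying Bessel's inequality for each $B$ gives $\sum_j(E_{S_{ij}}[A_{ij}f])^2\le4\nu K^2$ pointwise.

For fixed $j'$, at most $kw$ pairs $(i,v)$ contribute, and at most $\Delta$ of them have the same $v$. By the Cauchy–Schwarz inequality, $\sum_j\|Q_je_{j'}\|^2\le4\nu w\Delta K^2k$. Since $\|x\|_1\le\sqrt{2m}$ on $\Sigma_{2m}$,

$$\sum_{j=1}^n\|Q_jx\|^2\le8\nu w\Delta K^2km,\qquad x\in\Sigma_{2m}. \tag{9}$$

*The matrices $P_j$.* Fix $j$ and list $S_{ij}=\{u_{i1},u_{i2},\dots\}$. Then

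$$I-E_{S_{ij}}=\sum_rL_{u_{ir}}E_{B_{ir}},\qquad B_{ir}=\{u_{i1},\dots,u_{i,r-1}\}.$$

Fix $r\le w$. Rows with $|S_{ij}|<r$ are omitted from the sums below, and for them we put $B_{ir}=\emptyset$. Group the other rows by the value of $u_{ir}$ and apply Lemma 1(b) with the seminorm $|\cdot|_{2m}$. The $r$th part of $P_j$ then has $L^p$ norm at most

$$32w^2\,\Big\|\sum_i\varepsilon_{u_{ir}}E_{B_{ir}}F_{ij}\Big\|_{L^p}.$$

In everything belonging to row $i$, replace $\xi_u$ by $\xi'_u$ for $u\in B_{ir}$. Denote the results by $\tilde A$, $\tilde J_x$ and $\tilde F_{ij}$. Since $E_{B_{ir}}F_{ij}=\mathbb E_{\xi'}\tilde F_{ij}$, Jensen's inequality lets us substitute $\tilde F_{ij}$ in the last display.

Within each row we have only renamed seeds, and no seed is used more often than before. Hence $\tilde A$ belongs to our class. Also $\|\tilde J_x\|_F=\|\nabla\tilde Ax\|$, where $\nabla$ refers to both sets of seeds, and $\|\tilde J_{e_{j'}}\|\le2K\sqrt{w\Delta}$. Finally,

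$$\sum_i\varepsilon_{u_{ir}}\tilde F_{ij}x=\tilde J_x^\top W\varepsilon,\qquad W_{iu}=\tilde A_{ij}\mathbf 1_{u=u_{ir}},\qquad\|W\|\le K\sqrt\Delta .$$

Apply Lemmas 3(b) and 2, and sum over $r$, to obtain

$$\big\||P_j|_{2m}\big\|_{L^p}\le(2w)^CK\sqrt\Delta\,(\bar R+\beta). \tag{10}$$

*Conclusion.* Since $p\ge\ln n$, a maximum over $j$ costs at most a factor $e$ in $L^p$. By (9) and (10),

$$\|H\|_{L^p}\le(2w)^CK\sqrt{\Delta m}\,\big(\bar R+\beta+\sqrt{\nu k}\big).$$

Lemma 4 gives $\|\mathcal E\|_{L^p}\le(2w)^C\beta(\bar R+\beta+\sqrt{\nu k})$ for every matrix in the class. As $\ell\le C\ln(2w)\ln n$, condition (2) with a large enough constant makes $\beta'=(2w)^C\sqrt\nu\,\beta$ at most $\delta\sqrt k/12$. Thus (7) holds for the suprema of $\|\mathcal E\|_{L^p}$ and $R$ over the class, and the theorem follows. ∎

### 2.3. A Bound Polynomial in $w$

The factor $\nu$ may be exponential in $w$. To avoid it, we first bound the expectation of $\sum_{j\in T}\|Z^{(j)}x\|^2$. We then show that $\|Z^{(j)}x\|$ cannot greatly exceed its root mean square, up to an additive term, for any sparse $x$.

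**Lemma 5.** *If $A$ is locally generated, $x\in\Sigma_{2m}$ and $|T|\le m$, then*
$$\sum_{j\in T}\mathbb E\|Z^{(j)}x\|^2\le30w^3\Delta K^2km .$$

*Proof.* Let $A_{I,T}$ be the submatrix with a fixed row set $I$ and column set $T$. We claim that every random vector $\phi\in\mathbb R^T$ of degree at most $D$ satisfies

$$\mathbb E\|A_{I,T}\phi\|^2\le(D+1)\big(|I|+4D\Delta K^2m\big)\,\mathbb E\|\phi\|^2 . \tag{11}$$

First let $\phi$ be homogeneous of degree $a$. Fix $i,j,j'$, and put $h=A_{ij}A_{ij'}$ and $W_i=S_{ij}\cup S_{ij'}$. Write $\phi=\phi^0+\phi^1$ with $\phi^0=E_{W_i}\phi$.

Every Hoeffding component of $\phi^1$ meets $W_i$, so $E_{W_i}[h\phi^1]$ has degree less than $a$. It is therefore orthogonal to $\phi^0$. The mixed terms vanish, and

$$\mathbb E[\phi_jh\phi_{j'}]=\mathbb Eh\cdot\mathbb E[\phi_j\phi_{j'}]+\mathbb E\big[\phi^1_j(h-\mathbb Eh)\phi^1_{j'}\big].$$

By (A3), the first terms sum over $i\in I$ and $j,j'\in T$ to at most $|I|\,\mathbb E\|\phi\|^2$. A set of $a$ seeds meets at most $2a\Delta$ of the sets $W_i$, so $\sum_i\mathbb E(\phi_j^1)^2\le2a\Delta\,\mathbb E\phi_j^2$, and likewise for $j'$. The second terms thus sum to at most

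$$4a\Delta K^2\Big(\sum_{j\in T}\|\phi_j\|_{L^2}\Big)^2\le4a\Delta K^2m\,\mathbb E\|\phi\|^2 .$$

Splitting a general $\phi$ into its $D+1$ orthogonal homogeneous parts proves (11).

Now $u_v=J_xe_v$ is supported on a fixed set $I$ of at most $2\Delta m$ rows. The vector $\phi=A_{I,T}^\top u_v$ has degree at most $2w$, and $\mathbb E\|\phi\|^2=\mathbb E\langle u_v,A_{I,T}\phi\rangle$. By (11) and the Cauchy–Schwarz inequality, $\mathbb E\|\phi\|^2\le30w^2\Delta K^2m\,\mathbb E\|u_v\|^2$. Sum over $v$ and use $\sum_v\mathbb E\|u_v\|^2\le wk$, which follows from Lemma 2 and (A3). ∎

The second step uses a smooth threshold for singular values. Fix a smooth even function $\varphi$ with $0\le\varphi(s)\le s^2$, equal to $0$ for $|s|\le1$ and to $s^2$ for $|s|\ge2$. For a matrix with singular value decomposition $G=\sum_rs_ry_rz_r^\top$, put

$$\Phi_\lambda(G)=\lambda^2\sum_r\varphi(s_r/\lambda),\qquad U_\lambda(G)=\frac\lambda2\sum_r\varphi'(s_r/\lambda)\,y_rz_r^\top .$$

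The gradient of $\Phi_\lambda$ is $2U_\lambda$. Since $\varphi\ge0$, we have $\varphi'^2\le2\|\varphi''\|_\infty\varphi$. Hence

$$\|U_\lambda(G)\|_F^2\le C\Phi_\lambda(G),\qquad\|G-U_\lambda(G)\|\le C\lambda,\qquad\operatorname{rank}U_\lambda(G)\le\|G\|_F^2/\lambda^2 . \tag{12}$$

We also need

$$\begin{gathered}\|U_\lambda(G)-U_\lambda(G')\|\le C\|G-G'\|,\qquad|\Phi_\lambda''(G)[B_1,B_2]|\le C\|B_1\|_F\|B_2\|_F,\\ |\Phi_\lambda'''(G)[B_1,B_2,B_3]|\le C\lambda^{-1}\|B_1\|_F\|B_2\|_F\|B_3\| .\end{gathered} \tag{13}$$

To check (13), scale to $\lambda=1$ and let $\mathbf G=\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$. Then $\Phi_1(G)=\frac12\operatorname{tr}\varphi(\mathbf G)$, and $U_1(G)$ is a block of $\frac12\varphi'(\mathbf G)$. The function $s^2-\varphi(s)$ is smooth and compactly supported, so it and its derivative are integrals of $e^{\mathrm i\omega s}$ against rapidly decaying densities. By Duhamel's formula, the $r$th derivative of $e^{\mathrm i\omega\mathbf G}$ is $(\mathrm i\omega)^r$ times an average of products of the $r$ directions, in some order, with unitary matrices inserted. Hölder's inequality for Schatten norms then gives (13).

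For a matrix $Z$, put $Z_0=Z$ and $Z_{a+1}=\nabla Z_a$. We arrange the entries of $Z_ax$ in a matrix $G_a(x)$ as follows: $G_0(x)=\operatorname{diag}(Zx)$, and the $v$th column of $G_{a+1}(x)$ is $L_vZ_ax$.

**Lemma 6.** *Let $Z$ be a bounded random matrix of degree at most $D$, where $D\ge1$, with $n$ columns, at most $e^\ell$ rows, and at most $k'\ge1$ nonzero entries per column. Suppose $\|G_a(e_j)\|\le(2D)^a\kappa$ for all $a\ge0$ and all $j$. Then, for every integer $t\ge1$,*

$$\left\|\sup_{x\in\Sigma_{2m}}\frac{\|Zx\|}{(\mathbb E\|Zx\|^2)^{1/2}+\kappa\sqrt m}\right\|_{L^{2p}}\le(2Dp)^{Ct}(mk')^{1/(2t)} .$$

Informally, the singular values of $G_a$ above one threshold are controlled by those of $G_{a+1}$ above a much higher threshold. The recursion therefore stops after $t$ steps, however large the degree is.

*Proof.* Scale so that $\kappa\sqrt m=1$. Let $\mathcal X$ be a finite subset of $\{x\in\Sigma_{2m}:\mathbb E\|Zx\|^2\le1\}$ containing $0$. By rescaling $x$ and by monotone convergence, it suffices to bound $R_Z=\||Z|_{\mathcal X}\|_{L^{2p}}$. Set

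$$q=4D(mk')^{1/(2t)},\qquad\lambda_a=q^a(mk')^{-1/2},\qquad f_a=\max_{x\in\mathcal X}\Phi_{\lambda_a}(G_a(x)).$$

The vector $Zx$ has at most $2mk'$ nonzero entries, and $\|G_t(x)\|\le\sqrt2(2D)^t\le\lambda_t$. Hence

$$|Z|_{\mathcal X}^2\le f_0+8,\qquad f_t=0 . \tag{14}$$

Fix $a<t$ and write $\lambda=\lambda_a$ and $\lambda'=q\lambda$. We apply Lemma 3 to the direct sum of $G_a(x)$ and $G_{a+1}(x)$, with $b=t+1$. Thus $\varrho(x)$ is the larger of their norms, and $\gamma\le(2Dp)^{Ct}$. Let $\zeta=|Z_a|_{\mathcal X}+|Z_{a+1}|_{\mathcal X}$, so that $f_a\le\zeta^2$. By Lemma 2,

$$\|\zeta\|_{L^p}\le2(4D)^tR_Z,\qquad\mathbb E\,\Phi_\lambda(G_a(x))\le D^a\quad(x\in\mathcal X).$$

Every function of the seeds has degree at most $|V|$. Lemma 1(c), applied in $\mathbb R^{\mathcal X}$ with the maximum norm, therefore gives

$$\|f_a\|_{L^p}\le D^a+C\ell\,\Big\|\max_{\mathcal X}\Big|\sum_v\varepsilon_v\big[\Phi_\lambda(G_a(x))-\Phi_\lambda(E_{\{v\}}G_a(x))\big]\Big|\Big\|_{L^p}. \tag{15}$$

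Let $B_v(x)=L_vG_a(x)$. Its Frobenius norm $d_v(x)$ is the norm of the $v$th column of $G_{a+1}(x)$. Let $u_x$ list the entries of $U_\lambda(G_a(x))$, or its diagonal entries when $a=0$. By Taylor's formula, the sum in (15) equals

$$2\langle u_x,G_{a+1}(x)\varepsilon\rangle-\sum_v\varepsilon_vr_v(x),$$

where

$$r_v(x)=\int_0^1(1-s)\,\Phi_\lambda''\big(G_a(x)-sB_v(x)\big)[B_v(x),B_v(x)]\,ds .$$

We bound these two terms in $L^p$ over the signs, with the seeds fixed.

*The linear term.* By (12) and (13), $\|u_x\|\le C\sqrt{f_a}$. The difference $U_\lambda(G_a(x))-U_\lambda(G_a(x'))$ has rank at most $2\zeta^2/\lambda^2$, so

$$\|u_x-u_{x'}\|\le C(\zeta/\lambda)\,\varrho(x-x').$$

Split $G_{a+1}(x)=M_x+M'_x$ with $M_x=U_{\lambda'}(G_{a+1}(x))$. By Lemma 3(b), the contribution of $\langle u_x,M_x\varepsilon\rangle$ is at most $C\sqrt{f_a}\,(\sqrt{f_{a+1}}+\gamma)$. Since $\|M'_x\|\le C\lambda'$, the map $x\mapsto M_x'^\top u_x$ is $Cq\zeta$-Lipschitz for $\varrho$. By Lemma 3(a), it contributes at most $Cq\zeta\gamma$.

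*The remainder.* By (13), $|r_v(x)|\le Cd_v(x)^2$ and

$$|r_v(x)-r_v(x')|\le C\big(d_v(x)+d_v(x')+d_v(x)^2/\lambda\big)\,\varrho(x-x'). \tag{16}$$

The part of $G_{a+1}(x)$ with singular values below $2\lambda'$ has columns of norm at most $2\lambda'$. The rest has squared Frobenius norm at most $f_{a+1}$. It follows that

$$\sum_{v:\ d_v(x)>4\lambda'}d_v(x)^2\le4f_{a+1}.$$

Let $\psi$ equal $1$ on $[0,4]$, equal $0$ on $[5,\infty)$, and be linear in between. Replacing $r_v(x)$ by $\tilde r_v(x)=r_v(x)\psi(d_v(x)/\lambda')$ changes the sum by at most $Cf_{a+1}$.

To compare $\tilde r_v(x)$ with $\tilde r_v(x')$, assume by symmetry that $d_v(x)\le d_v(x')$. Both vanish unless $d_v(x)\le5\lambda'$. In that case, (16) and the bound $|d_v(x)-d_v(x')|\le\varrho(x-x')$ give

$$|\tilde r_v(x)-\tilde r_v(x')|\le Cq\big(d_v(x)+d_v(x')\big)\varrho(x-x').$$

So $x\mapsto(\tilde r_v(x))_v$ is $Cq\zeta$-Lipschitz, and by Lemma 3(a) it contributes at most $Cq\zeta\gamma$.

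*Conclusion.* Inserting these bounds into (15) yields

$$\|f_a\|_{L^p}\le D^a+C\ell\Big(\sqrt{\|f_a\|_{L^p}\|f_{a+1}\|_{L^p}}+\|f_{a+1}\|_{L^p}+q\gamma\|\zeta\|_{L^p}\Big).$$

Therefore

$$\|f_a\|_{L^p}\le C\ell^2\|f_{a+1}\|_{L^p}+(2Dp)^{Ct}q(1+R_Z).$$

Iterating $t$ times and using (14), we obtain $R_Z^2\le(2Dp)^{Ct}q(1+R_Z)$. Hence $R_Z\le(2Dp)^{Ct}q$, as required. ∎

**Theorem 2.** *Let $A$ be a locally generated $k\times n$ matrix, with $n\ge2$ and $k,m\le n$, and let $\delta,\eta\in(0,1)$. If (3) holds for some $\theta\in(0,1]$, then $\mathcal E\le\delta k$ with probability at least $1-\eta$.*

*Proof.* We check that Lemma 6 applies to $Z^{(j)}$ with $D=2w$, $k'=kw$ and $\kappa=2\Delta K^2$. By (8), column $j'$ of $Z^{(j)}$ is made up of the terms $A_{ij}L_vA_{ij'}$ with $v\in S_{ij'}$. Each term is bounded by $2K^2$ and depends on at most $D$ seeds. Each entry contains at most $\Delta$ terms, and each seed occurs in at most $D\Delta$ terms.

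In particular $\|G_0(e_{j'})\|\le\kappa$. An operator $L_u$ at most doubles the bound on a term, and it annihilates the term unless $u$ is one of its seeds. So for $a\ge1$, the absolute row and column sums of $G_a(e_{j'})$ are at most $(2D)^a\kappa$. This bounds its operator norm.

Put $\mu=\Delta K^2m$. Condition (3) implies $m\le\mu\le k$. Apply Lemma 6 to every $Z^{(j)}$, take the maximum over $j$ at the cost of a factor $e$, and use Lemma 5. This gives

$$\|H\|_{L^p}\le(2wp)^{Ct}k^{1/t}\big(\sqrt{\mu k}+\mu\big).$$

Since $\Lambda\le2p^2$, Lemma 4 yields the first inequality in (7) with $\beta'=(2wp)^{Ct}k^{1/t}\sqrt\mu$. The second inequality in (7) holds if

$$k^{1-2/t}\ge(2wp)^{Ct}\mu\,\delta^{-2}.$$

Choose $t=\lceil2+2/\theta\rceil$. Then $t\le5/\theta$ and $(1-2/t)^{-1}\le1+\theta$. As $p\le Cw\ln(2n/\eta)$, the last display follows from (3). ∎

It is useful to compare this with the method of [1]. On $m$ given columns, the row dependency graph of a locally generated matrix has maximum degree at most $w\Delta m^2$. Coloring this graph multiplies the number of rows needed in the independent case by the number of colors. Theorems 1 and 2 show that this power of $m$ is a cost of the method, for every pattern allowed by (A1).

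## 3. EXTENSIONS

### 3.1. Patterned CS Matrices

Let $A_{ij}=f_{ij}(\xi_{\pi(i,j)})$, where the pattern $\pi$ repeats each seed at most $\Delta$ times in a column. Suppose the entries are bounded by $K$ and have mean zero and variance one. Suppose also that entries of the same row that share a seed are uncorrelated.

The rows are then isotropic, and Theorem 1 applies with $w=1$. Bounded Toeplitz, circulant and Latin square matrices are the case in which no seed repeats within a row. Independent samples of a centered bounded orthonormal system are the case in which each row has one private seed. Every intermediate pattern is covered as well.

Next, take a Toeplitz matrix generated by $a_t=h(\xi_t,\dots,\xi_{t-w+1})$. Suppose the $a_t$ are bounded, centered, uncorrelated and of variance one. The sets $S_{ij}$ are intervals of length $w$, so $\Delta\le w$ and $\nu\le2w$. For this dependent probe, the bound (2) is already polynomial in $w$.

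### 3.2. System Identification

Consider a nonlinear system driven by a stationary probe $(a_t)$:

$$y_t=\sum_{j=1}^nx_j\,g_j\big((a_{t-s})_{s\in B_j}\big),\qquad|B_j|\le d .$$

The lags in $B_j$ may be arbitrarily long. Suppose the features $g_j$ are bounded by $K$ and orthonormal under the law of the probe. Observing $y_t$ at $k\le n$ distinct fixed times $t_1,\dots,t_k$ gives $y=Ax$, with $A_{ij}=g_j((a_{t_i-s})_{s\in B_j})$.

For an IID probe, both theorems apply directly with $w=\Delta=d$. This includes the second-order Volterra matrices of [6]. Because Theorem 2 is polynomial in $w$, it also covers probes with memory.

**Corollary 1.** *In this setting, let the probe be a stationary Markov chain on a finite set. Suppose every row of its transition matrix dominates $\alpha$ times one fixed probability vector, where $\alpha\in(0,1]$. If $\theta\in(0,1]$ and*

$$k\ge(K^2\delta^{-2}m)^{1+\theta}\big(2d\alpha^{-1}\ln(2n/\eta)\big)^{C/\theta},$$

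*then (1) holds with probability at least $1-\eta$.*

*Proof.* As in coupling from the past [21], realize the chain as $a_t=\psi_t(a_{t-1})$, where the IID random maps $\psi_t$ are constant with probability at least $\alpha$. Fix a state $o$, and set

$$b=\lceil\alpha^{-1}\ln(2dn^4/\eta)\rceil,\qquad a'_t=\psi_t\circ\dots\circ\psi_{t-b+1}(o).$$

Then $\Pr(a'_t\ne a_t)\le e^{-\alpha b}$. The matrix $A'$ built from $(a'_t)$ satisfies (A1) with $w=\Delta=db$, and $\Pr(A'\ne A)\le\eta/(2n^2)$.

The second-moment matrix of each row of $A'$ therefore differs from the identity by at most $nK^2/(2n^2)$ in operator norm. This is at most $\delta/2$, because $K^2\delta^{-2}\le k\le n$. Apply Theorem 2 to $A'/\sqrt2$ with $\delta/4$ and $\eta/2$. ∎

## 4. NECESSITY OF THE HYPOTHESES

**The factor $\Delta K^2m$.** Take $k/\Delta$ independent rows. Each is $K$ times a uniform sign vector with probability $K^{-2}$, and is zero otherwise. Repeat each row $\Delta$ times. The resulting matrix is locally generated with $w=1$ and has isotropic rows. Its expected rank is at most $k/(\Delta K^2)$, whereas (1) requires rank at least $m$. So success with probability $1/2$ requires $k\ge\Delta K^2m/2$.

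**Isotropy of each row.** Arguments that treat two columns at a time use only $\mathbb EA^\top A=kI$. Under that weaker assumption, quadratic dependence on $m$ cannot be avoided.

**Proposition 1.** *For $k=4^r$, there is a $k\times2k$ matrix satisfying (A1) and (A2) with $w=\Delta=K=1$ and $\mathbb EA^\top A=kI$, whose kernel always contains a nonzero $2\sqrt k$-sparse vector.*

*Proof.* Index the rows by $i\in\mathbb F_2^{2r}$, and let the seeds be uniform signs indexed by the same group. For each $j\in\mathbb F_2^{2r}$, take the two columns $((-1)^{\langle i,j\rangle})_i$ and $(\xi_{i+j})_i$. The stated hypotheses hold.

Let $U$ be a subspace of dimension $r$. The sum of the random columns over $j\in U$ is constant on the cosets of $U$. It is therefore a linear combination of the $2^r$ deterministic columns indexed by $U^\perp$. ∎

## 5. CONCLUSIONS

For bounded matrices with isotropic rows, limited reuse of independent variables gives RIP with a number of rows nearly linear in the sparsity. Neither the pattern of reuse nor the form of the entries has to be specified further. This supplies a general criterion for the construction of CS matrices from dependence patterns suggested in [1].

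Two questions remain open. We do not know whether the factor $\nu$ can be removed from (2), which would combine the advantages of the two theorems. Our proofs also use independent seeds in an essential way, so they do not cover matrices described only by an abstract dependency graph.

## 6. REFERENCES

[1] W. U. Bajwa, J. D. Haupt, G. M. Raz, S. J. Wright, and R. D. Nowak, "Toeplitz-structured compressed sensing matrices," in *Proc. IEEE Workshop on Statistical Signal Processing*, 2007, pp. 294–298.

[2] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math. Acad. Sci. Paris*, vol. 346, 2008.

[3] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.

[4] F. Sebert, L. Ying, and Y. M. Zou, "Toeplitz block matrices in compressed sensing," arXiv:0803.0755, 2008.

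[5] J. Haupt, W. U. Bajwa, G. Raz, and R. Nowak, "Toeplitz compressed sensing matrices with applications to sparse channel estimation," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[6] V. Kekatos and G. B. Giannakis, "Sparse Volterra and polynomial regression models: Recoverability and estimation," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[7] H. Schaeffer, G. Tran, R. Ward, and L. Zhang, "Extracting structured dynamical systems using sparse optimization with very few samples," arXiv:1805.04158, 2018.

[8] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[9] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2016.

[10] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

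[11] H. Rauhut, J. Romberg, and J. A. Tropp, "Restricted isometries for partial random circulant matrices," *Appl. Comput. Harmon. Anal.*, vol. 32, 2012.

[12] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014; arXiv:1207.0235.

[13] A. Banerjee, Q. Gu, V. Sivakumar, and Z. S. Wu, "Random quadratic forms with dependence: Applications to restricted isometry and beyond," arXiv:1910.04930, 2019.

[14] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan, "A tail bound for read-$k$ families of functions," *Random Structures Algorithms*, vol. 47, 2015.

[15] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

[16] T. Hytönen and A. Naor, "Pisier's inequality revisited," *Studia Math.*, vol. 215, 2013.

[17] P. Ivanisvili, R. van Handel, and A. Volberg, "Rademacher type and Enflo type coincide," *Ann. of Math.*, vol. 192, 2020.

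[18] A. Eskenazis and P. Ivanisvili, "Polynomial inequalities on the Hamming cube," *Probab. Theory Related Fields*, vol. 178, 2020.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[21] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Structures Algorithms*, vol. 9, 1996.
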